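# Deterministic Parallel Matroid Intersection in $n^{1/2+\delta}$ Rounds of Rank Queries and $n^{3/4+\delta}$ Rounds of Independence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives faster deterministic parallel algorithms for the intersection of two arbitrary matroids on $n$ elements. For every fixed $\delta>0$, a largest common independent set can be found in $O(n^{1/2+\delta})$ rounds of rank queries, or in $O(n^{3/4+\delta})$ rounds of independence queries. The numbers of queries and processors are polynomial, with degree depending on $\delta$, and the computation between rounds takes polylogarithmic time. The best published deterministic bounds have exponents $2/3$ and $5/6$. The first of these is the exponent that Goldberg, Plotkin and Vaidya obtained for bipartite matching in 1988.

The same bounds, multiplied by $\log 2W$, hold for the maximum-weight problem with integer weights of absolute value at most $W$. We use two techniques. One smooths the greedy algorithm by a perturbation of constant dimension, so that enumeration can replace sampling. The other turns approximate prices into integral bases without solving any intersection problem exactly along the way.

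**Keywords:** Matroid intersection, parallel algorithms, derandomization, cost scaling.

## 1 Introduction

Goldberg, Plotkin and Vaidya [GPV88] showed that bipartite matching and the assignment problem with polynomially bounded weights can be solved deterministically in $\tilde O(n^{2/3})$ parallel time. Their method has two stages. The first adjusts many prices at once until few nodes are unmatched, and the second finishes with one augmenting path at a time. Later parallel algorithms for graphs and linear matroids use interior-point methods [GPST92] or determinants [FGT16, GT17]. These need an explicit matrix.

The two-stage method does not, and it extends to the intersection of arbitrary matroids. Blikstad [Bli22] gave the first sublinear bounds in this setting. Blikstad and Tu [BT24] then reached the exponent $2/3$ by a batched auction followed by augmentations. In both [GPV88] and [BT24] the exponent has the same origin: the first stage spends about $1/\epsilon^2$ steps to leave $\epsilon n$ augmentations for the second. In this paper we replace it by a deterministic first stage that spends $O(n^\delta/\epsilon)$ steps.

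We need some notation. The ground set is $E=\{1,\dots,n\}$, with $n\ge2$, and $|\cdot|$ denotes the Euclidean norm of a vector. For a matroid $M$, let $P(M)$ be the convex hull of the incidence vectors of its bases. Given an order on $E$, the *greedy base* consists of the elements that are not spanned by their predecessors. For $x\in\mathbb R^E$, let $b_M(x)$ be the incidence vector of the greedy base for the order of decreasing $x$, with ties broken by index. This base has maximum $x$-weight. We denote that weight by $\varphi_M(x)$, which is a convex function of $x$.

An ordered partition $\Pi=(E_1,\dots,E_m)$ of $E$ into *blocks* defines the matroid
$$M[\Pi]=\bigoplus_j\,(M|S_j)/S_{j-1},\qquad S_j=E_1\cup\dots\cup E_j .$$
Its bases are bases of $M$. We use the following standard facts (see [Sch03]).

- **(F1)** Let $N=M[\Pi]$. The $x$-maximum bases of $N$ are the bases of $N^x=M[\Pi']$, where $\Pi'$ splits each block into the level sets of $x$, in decreasing order. A greedy base of $N$ is a greedy base of $M$, for an order that lists the blocks one after another.
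- **(F2)** A base is $x$-maximum if and only if no single exchange increases its weight.
- **(F3)** Let $B$ be a base, and let $a_1,\dots,a_m\in B$ and $b_1,\dots,b_m\notin B$ be distinct. If every $B-a_s+b_s$ is a base, and no $B-a_s+b_t$ with $s<t$ is, then making all $m$ exchanges gives a base.
- **(F4)** The largest common independent set of two matroids has size $\min_S\,(\mathrm{rank}_1(S)+\mathrm{rank}_2(E\setminus S))$ [Edm70].

Our model is a PRAM with oracle access to two matroids $M_1,M_2$. A *round* is a batch of simultaneous queries. A *greedy step* computes a batch of greedy bases of $M_1$ and $M_2$ simultaneously. A greedy base is determined by the ranks of all prefixes, so a greedy step takes one round of rank queries. For matroids of rank $r$ it takes $O(\sqrt r\log n)$ rounds of independence queries, deterministically ([KUW88]; see [BT24, Lemma 2.2]).

In the results below, $r\ge 1$ is the size of a largest common independent set and $\delta>0$ is any constant. All algorithms are deterministic. The numbers of queries and processors are polynomial in the input length, with degree $O(1+1/\delta)$. The PRAM time between rounds is polylogarithmic.

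**Matroid intersection** Find a largest set that is independent in both matroids. We use $O(n^\delta(nr)^{1/4})$ rounds of rank queries, or $O(n^{1/4+\delta}r^{1/2})$ rounds of independence queries. The bounds of [BT24] are $O((nr)^{1/3})$ and $\tilde O(n^{1/3}r^{1/2})$. A polynomial number of rounds is unavoidable, since even randomized algorithms need $\tilde\Omega(n^{1/3})$ [KUW88, CCK21]. We narrow the gap to this lower bound but do not close it.

**Weighted matroid intersection** Given integer weights in $[-W,W]$, with $W\ge1$, find a common independent set of maximum weight. Both of our bounds hold with an extra factor of $\log 2W$. The bounds of [BT24] have an extra factor of $\log(rW)$.

**Approximate matroid intersection** Given $1/n\le\epsilon\le1$, find a common independent set of size at least $r-\epsilon n$. We use $O(n^\delta/\epsilon)$ rounds of rank queries. The auction of [BT24] uses $O(1/\epsilon^2)$, so the new bound is better when $\epsilon$ is polynomially small.

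Our first stage applies an accelerated gradient method to the prices. There are two obstacles to doing this.

The first is that $\varphi_M$ is not smooth. Averaging over random perturbations is a standard remedy [DBW12], but it calls for an integral in $n$ dimensions. We show that a constant number of dimensions suffices, at the price of a factor $n^\delta$. The proof uses the substitutes property of the greedy algorithm and the familiar lifting of grid points to a paraboloid. It is related in spirit to Razborov's result that a submodular complexity measure is controlled by its values on a few coordinate sets [Raz92].

The second is that a gradient method returns a fractional solution. Blikstad and Tu point out that this prevents the use of the Frank–Wolfe approach of [CLS+19], since no efficient rounding was known. We round by the girth-doubling technique of Fenner, Gurjar and Thierauf [FGT16]. This technique was extended to matroids in [GT17] and used in parallel search-to-decision reductions in [GG17, GGR22]. Those reductions call an exact weighted oracle, which here would be the problem we are trying to solve. We show that approximate prices double the girth equally well, and that the errors only add up.

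Section 2 describes the smoothing, and Section 3 uses it to compute prices. Section 4 converts prices into bases. Section 5 adds the second stage and proves the bounds stated above.

## 2 Smoothing the Greedy Algorithm

In this section we construct a smooth approximation to $\varphi_M$ whose gradient can be computed accurately in one greedy step. Let $M$ have rank $r$, and write $\varphi=\varphi_M$ and $b=b_M$.

Fix an integer $k$ with $1\le k\le n$. Put $q=\lceil n^{1/k}\rceil\ge2$ and $Q=3kq^2$. Assign distinct points $a_1,\dots,a_n\in\{0,\dots,q-1\}^k$ to the elements. For $\omega=(\xi,\lambda)\in\mathbb R^k\times\mathbb R$, define
$$z_j(\omega)=2q\langle\xi,a_j\rangle+(1-\lambda)|a_j|^2 .$$
On the cube $\Omega=[0,1]^{k+1}$ we have $0\le z_j\le Q$.

Every element has a direction in which it gains on all the other elements at once. Indeed, for $h_i=(a_i/q,\,1)$,
$$z_j(\omega+th_i)-z_j(\omega)=t\,\bigl(|a_i|^2-|a_i-a_j|^2\bigr).\tag{1}$$
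Thus for $t\ge0$ and $j\ne i$, moving by $th_i$ lowers $z_j-z_i$ by at least $t$.

For a scale $\sigma>0$, define
$$F(x)=\int_\Omega\varphi(x+\sigma z(\omega))\,d\omega .$$
This function is convex, and
$$\varphi(x)\le F(x)\le\varphi(x)+Q\sigma r.\tag{2}$$

**Lemma 2.1** *The function $F$ is differentiable, with $\nabla F(x)=\int_\Omega b(x+\sigma z(\omega))\,d\omega$. Its gradient is Lipschitz in the Euclidean norm with constant $\beta=2(k+1)/\sigma$.*

*Proof*: For $i\ne j$, the difference $z_i-z_j$ is a nonconstant affine function of $\omega$. Hence $x+\sigma z(\omega)$ has distinct coordinates for almost every $\omega$. At such a point $\varphi$ is differentiable with gradient $b$. Since $\varphi$ is Lipschitz, dominated convergence gives the formula for $\nabla F$.

Fix $x$, $x'$ and an element $i$, and let $t=2\|x'-x\|_\infty/\sigma$. By (1), every $j\neq i$ satisfies
$$x_j-x_i+\sigma(z_j-z_i)(\omega+th_i)\ \le\ x'_j-x'_i+\sigma(z_j-z_i)(\omega).$$
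So, for almost every $\omega$, each predecessor of $i$ under $x+\sigma z(\omega+th_i)$ is also a predecessor of $i$ under $x'+\sigma z(\omega)$. A smaller set of predecessors spans less, and therefore
$$b_i(x'+\sigma z(\omega))\le b_i(x+\sigma z(\omega+th_i)).$$
Integrate over $\Omega$. Since $0\le b_i\le1$,
$$\partial_iF(x')\le\partial_iF(x)+\mathrm{vol}\bigl((\Omega+th_i)\setminus\Omega\bigr)\le\partial_iF(x)+(k+1)t .$$
Exchanging the roles of $x$ and $x'$, we obtain
$$\|\nabla F(x')-\nabla F(x)\|_\infty\le\beta\|x'-x\|_\infty .$$

This inequality is preserved when $F$ is convolved with a smooth probability density of compact support. The Hessian of the convolution then has absolute row sums at most $\beta$. It is symmetric, so its spectral norm is also at most $\beta$. Thus the convolution has a $\beta$-Lipschitz gradient in the Euclidean norm. Since $\nabla F$ is continuous, shrinking the support to a point proves the claim. ∎

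To evaluate the gradient, divide $\Omega$ into $L^{k+1}$ cubes of side $1/L$. Let $\mathit{Average}(M,x,\sigma)$ be the mean of $b(x+\sigma z(\omega))$ over the centers $\omega$ of these cubes. It is computed in one greedy step.

**Lemma 2.2** *Let $L\ge(k+2)n^3/\eta$. Then $y=\mathit{Average}(M,x,\sigma)$ satisfies*
$$y\in P(M),\qquad \varphi(x)-\langle x,y\rangle\le Q\sigma r,\qquad |y-\nabla F(x)|\le\eta .$$

*Proof*: The vector $y$ is a mean of bases. Each of them is optimal for some $x+\sigma z$ with $0\le z\le Q$, so its $x$-weight is at least $\varphi(x)-Q\sigma r$.

Ties in $x+\sigma z(\omega)$ occur on fewer than $n^2$ hyperplanes. For a given hyperplane, group the cubes into columns parallel to the axis whose coefficient is largest in absolute value. Within a column, that coordinate varies by at most $k/L$ on the hyperplane, so the hyperplane meets at most $k+2$ cubes of the column. The greedy base is therefore constant on all but a fraction $(k+2)n^2/L$ of the cubes. Two incidence vectors are at distance at most $\sqrt n$, and the last bound follows. ∎

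## 3 Price Scaling

In this section we compute prices under which two matroids have nearly equal fractional optimal bases. Let $N_1=M_1[\Pi_1]$ and $N_2=M_2[\Pi_2]$ both have rank $r\ge1$, and let $c$ be a weight vector. A price vector $x$ splits $c$ into weights $x$ for $N_1$ and $c-x$ for $N_2$.

The analogue of the flow excess in [GPV88] is a vector $e\in P(N_1)-P(N_2)$. We say that $x$ *fits $e$ within $\gamma$* if there are $y_i\in P(N_i)$ with $y_1-y_2=e$ and
$$\bigl(\varphi_{N_1}(x)-\langle x,y_1\rangle\bigr)+\bigl(\varphi_{N_2}(c-x)-\langle c-x,y_2\rangle\bigr)\le\gamma .$$
The algorithm needs to know $e$, but not $y_1$ or $y_2$.

We do not remove the excess at each scale. We take the current excess as the target for the next scale and bound how far it drifts. An integer parameter $T\ge2$ controls the drift. Put
$$d=48kq\sqrt{nr}/T ,$$
and use $\eta=T^{-3}$ and $L=(k+2)n^3T^3$ in every call to *Average*.

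### 3.1 A Single Scale

Figure 1 describes the procedure *Descend*. It is Nesterov's accelerated method [Nes04], applied with a regularizer in order to make the gradient small [Nes12].

```
procedure Descend(N1, N2, c, x, e, σ);
    Λ := 8(k+1)/σ;  α := 1/T;  μ := α²Λ;
    u := x;  v := x;
    repeat ⌈2T ln(4T²)⌉ times
        m := (u + αv)/(1 + α);
        g := Average(N1, m, σ) − Average(N2, c − m, σ) − e + μ(m − x);
        u := m − g/Λ;
        v := (1 − α)v + αm − (α/μ)g;
    end;
    e' := Average(N1, u, σ) − Average(N2, c − u, σ);
    return (u, e');
end.
```
Figure 1: The *Descend* procedure.

**Lemma 3.1** *Suppose that $x$ fits $e$ within $4Q\sigma r$. Then the output $u$ of* Descend *fits $e'$ within $2Q\sigma r$, and $\|e'-e\|_1\le d$.*

*Proof*: The first claim follows from Lemma 2.2, applied to the last two calls to *Average*.

For the second, let $F_1,F_2$ be the smoothed functions of $N_1,N_2$ at scale $\sigma$, and define
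$$G(u)=F_1(u)+F_2(c-u)-\langle e,u\rangle,\qquad H(u)=G(u)+\tfrac\mu2|u-x|^2 .$$
By Lemma 2.1, $\nabla G$ is $(\Lambda/2)$-Lipschitz. Hence $H$ is $\mu$-strongly convex and $\nabla H$ is $\Lambda$-Lipschitz. Let $u^*$ minimize $H$, and write $H^*=H(u^*)$.

We first show that $\nabla G(u^*)$ is small. Let $y_1,y_2$ witness the hypothesis, and put $\Delta=6Q\sigma r$. By (2), every $u$ satisfies
$$G(u)\ge\langle u,y_1\rangle+\langle c-u,y_2\rangle-\langle e,u\rangle=\langle c,y_2\rangle ,$$
while $G(x)\le\langle c,y_2\rangle+\Delta$. It follows that
$$\tfrac\mu2|u^*-x|^2\le H(x)-H^*\le\Delta.\tag{3}$$
Put $\rho=24kq\sqrt r/T$, and note that $\rho\ge48/T$. Since $2\Lambda\Delta=288k(k+1)q^2r\le(T\rho)^2$, we get
$$|\nabla G(u^*)|=\mu|u^*-x|\le\sqrt{2\mu\Delta}\le\rho .$$

Next we show that the iterates approach $u^*$. We use the standard potential
$$\Psi(u,v)=H(u)-H^*+\tfrac\mu2|v-u^*|^2 .$$
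Suppose first that an iteration uses $g=\nabla H(m)$ exactly, and call its result $(u^+,v^+)$. Smoothness gives $H(u^+)\le H(m)-|g|^2/(2\Lambda)$. The point $\bar v=(1-\alpha)v+\alpha m$ satisfies
$$\alpha(\bar v-u^*)=\alpha(m-u^*)+(1-\alpha)(m-u).$$
Because $\alpha^2/\mu=1/\Lambda$, the terms in $|g|^2$ cancel, and
$$\begin{aligned}
\Psi(u^+,v^+)&\le H(m)-H^*-\alpha\langle g,\bar v-u^*\rangle+\tfrac\mu2|\bar v-u^*|^2\\
&\le\alpha\bigl[H(m)+\langle g,u^*-m\rangle+\tfrac\mu2|m-u^*|^2-H^*\bigr]\\
&\quad+(1-\alpha)\bigl[H(m)+\langle g,u-m\rangle-H^*+\tfrac\mu2|v-u^*|^2\bigr]\\
&\le(1-\alpha)\Psi(u,v).
\end{aligned}$$

By Lemma 2.2, the actual $g$ differs from $\nabla H(m)$ by at most $2\eta$. This moves $u^+$ by at most $2\eta/\Lambda$ and $v^+$ by at most $2\eta\alpha/\mu$. The function $\sqrt{H-H^*}$ is $\sqrt{\Lambda/2}$-Lipschitz, because $|\nabla H|^2\le2\Lambda(H-H^*)$. So the error increases $\sqrt{\Lambda\Psi}$ by at most $2\eta$.

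Each iteration therefore multiplies $\sqrt{\Lambda\Psi}$ by at most $1-1/(2T)$ and then adds at most $2\eta$. Initially $\Psi\le2\Delta$, by (3). At the end,
$$\sqrt{\Lambda\Psi}\le\frac{T\rho}{4T^2}+4T\eta .$$
By strong convexity, the final point $u$ satisfies
$$|\nabla G(u)-\nabla G(u^*)|\le\Lambda|u-u^*|\le T\sqrt{2\Lambda\Psi}\le\sqrt2\,(\rho/4+4/T)\le\rho/2 .$$
Finally, $e'-e$ is within $2\eta\le\rho/2$ of $\nabla G(u)$. Hence $|e'-e|\le2\rho$, and $\|e'-e\|_1\le2\rho\sqrt n=d$. ∎

### 3.2 Splitting the Blocks

The procedure *Split*, shown in Figure 2, runs *Descend* at decreasing scales. It then restricts each matroid to its optimal bases.

Before restricting, it merges prices that the perturbation could reorder. Given $x$, sort the elements by $x$ and cut the list wherever two consecutive values differ by more than $Q\sigma$. Call the pieces *runs*. The vector $\mathit{Merge}(x,\sigma)$ gives each element the largest value in its run.

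```
procedure Split(N1, N2, c, e);
    x := 0;  σ := 2 max(1, ‖c‖∞);
    repeat
        σ := σ/2;
        (x, e) := Descend(N1, N2, c, x, e, σ);
    until σ ≤ 1/(8n²Q);
    p1 := Merge(x, σ);  p2 := Merge(c − x, σ);
    return (N1^p1, N2^p2, p1, p2, e);
end.
```
Figure 2: The *Split* procedure.

**Lemma 3.2** *Let $\|c\|_\infty\le C$, where $C\ge1$. Then* Split *makes $s=O(\log nC)$ calls to* Descend*, and its output has the following properties.*

1. *$\|p_1+p_2-c\|_\infty\le1/(4n)$.*
2. *If the input excess $e$ lies in $P(N_1)-P(N_2)$, then the output excess $e'$ lies in $P(N_1^{p_1})-P(N_2^{p_2})$, and $\|e'-e\|_1\le sd$.*

*Proof*: The bound on $s$ holds because $Q$ is polynomial in $n$. *Merge* changes each coordinate by at most $nQ\sigma\le1/(8n)$, which gives the first property.

For the second, note that $x=0$ fits $e$ within $2r\|c\|_\infty$, which is at most $4Q\sigma r$ at the first scale. By Lemma 3.1, each call establishes the hypothesis for the next one and moves the excess by at most $d$ in the $\ell_1$ norm.

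The final excess is $y_1-y_2$, where $y_1$ is a mean of greedy bases of $N_1$ for vectors $x+\sigma z$ with $0\le z\le Q$. Such a perturbation cannot reorder elements of different runs. All these bases are therefore $p_1$-maximum, and $y_1\in P(N_1^{p_1})$. The same argument applies to $y_2$. ∎

## 4 From Prices to Bases

Nearly equal fractional bases need not be averages of nearly equal integral bases. In this section we call *Split* repeatedly, with artificial weights, until the two matroids are simple enough to be intersected directly.

### 4.1 Removing Cycles

The *block graph* of $N_1=M_1[\Pi_1]$ and $N_2=M_2[\Pi_2]$ is a bipartite multigraph. It has a node for each block of $\Pi_1$ and a node for each block of $\Pi_2$. Each element of $E$ is an edge that joins the two blocks containing it. Two parallel edges form a cycle of length two.

The *circulation* of a vector $c$ on a cycle with consecutive edges $j_1,\dots,j_{2m}$ is $|\sum_t(-1)^tc(j_t)|$. The next lemma is essentially from [FGT16].

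**Lemma 4.1** *Let $\ell\ge1$ be a power of two, and suppose that the block graph has no cycle of length at most $\ell$. In polylogarithmic time, with polynomially many processors and no queries, one can find an integer vector $c$ with $\|c\|_\infty=O(n^6)$ and nonzero circulation on every cycle of length at most $2\ell$.*

*Proof*: For $\ell=1$ these cycles are pairs of edges. For $\ell\ge2$, each of them can be cut at four nodes, not necessarily distinct, into paths of length at most $\ell/2$. Two nodes are joined by at most one such path, since two would contain a cycle of length at most $\ell$. In either case there are at most $(2n)^4$ cycles, and they can be listed using an all-pairs shortest-path computation.

The vector $j\mapsto2^j$ has a nonzero circulation below $2^{n+1}$ on each cycle. Such a number has at most $n$ prime factors. Hence one of the first $16n^5+1$ primes, say $p$, divides none of these circulations. Test the primes in parallel and take $c(j)=2^j\bmod p$. ∎

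The next lemma does not refer to the excess. This is why approximate prices suffice.

**Lemma 4.2** *Under the hypothesis of Lemma 4.1, apply* Split *with the vector $c$ of that lemma. The new block graph has no cycle of length at most $2\ell$.*

*Proof*: Suppose that $Z$ is such a cycle. Its consecutive edges share, alternately, a new block of the first matroid and a new block of the second. Each $p_i$ is constant on the new blocks of the $i$th matroid. So the alternating sums of $p_1$ and of $p_2$ along $Z$ both vanish. By Lemma 3.2, the circulation of $c$ on $Z$ is at most $1/4$. It is an integer, so it is zero.

Each new block lies inside an old block. The edges of $Z$, in the same order, thus form a closed trail in the old graph. If this trail repeated a node, it would split into two closed trails, and one of them would contain a cycle of length at most $\ell$. So $Z$ is a cycle of the old graph, contrary to the choice of $c$. ∎

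### 4.2 Forests

**Lemma 4.3** *Suppose that the block graph is a forest, and let $\nu$ be the size of a largest common independent set of $N_1$ and $N_2$. Then a common independent set of size at least $\nu-r/T$ can be found in $T$ greedy steps.*

*Proof*: Root each tree. Try all $s\in\{0,\dots,T-1\}$ in parallel, discarding the edges whose upper endpoint has depth congruent to $s$ modulo $T$. For some $s$, at most $r/T$ elements of a fixed optimal set are discarded. The remaining trees have height less than $T$. It suffices to solve the problem exactly on the remaining edges.

Process the nodes from the leaves up. At a node $v$, independence and span refer to the matroid of which $v$ is a block. Let $A_v$ be the set of edges from $v$ to its children that have been marked *free*. Choose a maximal independent subset $I_v$ of $A_v$. Mark the edge from $v$ to its parent as free if $A_v$ does not span it.

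Both decisions can be read from a greedy base for an order that lists, within the block, first $A_v$ and then the parent edge. So one greedy step handles a whole level.

Let $I$ be the union of the disjoint sets $I_v$. It meets block $v$ in $I_v$ and possibly a free parent edge, and this set is independent. Each $N_i$ is a direct sum over its blocks, so $I$ is independent in both matroids.

Now let $J$ be any common independent set of remaining edges. Charge each edge of $J$ to its upper endpoint if it is free, and to its lower endpoint otherwise. The edges charged to $v$ are independent and spanned by $A_v$, so there are at most $|I_v|$ of them. Hence $|J|\le|I|$. ∎

Figure 3 puts these steps together.

```
procedure Near-Bases(M1, M2, w);
    [prices for the true weights]
    (N1, N2, p1, p2, e) := Split(M1, M2, w, 0);

    [remove the cycles of the block graph]
    for ℓ := 1, 2, 4, ... while ℓ < n do begin
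        choose c by Lemma 4.1;
        update N1, N2, e by Split(N1, N2, c, e), keeping the original p1, p2;
    end;

    [the block graph is a forest]
    find a common independent set I by Lemma 4.3;
    extend I greedily to a base B1 of N1 and to a base B2 of N2;
    return (p1, p2, B1, B2);
end.
```
Figure 3: The first stage of the algorithm.

**Theorem 4.4** *Let $M_1,M_2$ have rank $r\ge1$, and let $\|w\|_\infty\le W$, where $W\ge 1$. Then* Near-Bases *makes $K=O(\log W+\log^2n)$ calls to* Descend *and takes $O(KT\log T)$ greedy steps. It returns vectors $p_1,p_2$ with $\|p_1+p_2-w\|_\infty\le1/(4n)$, and a $p_i$-maximum base $B_i$ of each $M_i$. If the matroids have a common base, then*
$$|B_1\setminus B_2|\le Kd=48Kkq\sqrt{nr}/T .$$

*Proof*: A bipartite multigraph has no cycle of length one. By Lemma 4.2, the loop ends with no cycle of length at most $n$, so the block graph is a forest. The bounds on $K$ and on the number of greedy steps follow from Lemmas 3.2, 4.1 and 4.3. The bound on $p_1+p_2-w$ is from Lemma 3.2.

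Each call to *Split* only removes bases. Thus $B_i$ is a base of $M_i^{p_i}$.

If there is a common base, then $0\in P(M_1)-P(M_2)$. By Lemma 3.2, the final excess has the form $e=y_1-y_2$ with $y_i\in P(N_i)$, and $\|e\|_1\le Kd$. Its coordinates sum to zero. For every $S\subseteq E$,
$$\mathrm{rank}_{N_1}(S)+\mathrm{rank}_{N_2}(E\setminus S)\ge y_1(S)+y_2(E\setminus S)=r+e(S)\ge r-Kd/2 .$$
By (F4) and Lemma 4.3, $|I|\ge r-Kd/2-r/T\ge r-Kd$. Both bases contain $I$, which gives the last claim. ∎

## 5 Exact and Approximate Intersection

In this section we complete the algorithm. The second stage is the classical weight-splitting augmentation [Fra81, FZ95], also used in [BT24]. We include a proof of the form that we need.

**Lemma 5.1** *Let $B_i$ be a $p_i$-maximum base of $M_i$, with $|B_1|=|B_2|$ and $B_1\ne B_2$. One round of rank or independence queries suffices either to prove that there is no common base, or to find $p'_1,p'_2$ and $p'_i$-maximum bases $B'_i$ such that*
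$$p'_1+p'_2=p_1+p_2,\qquad |B'_1\setminus B'_2|=|B_1\setminus B_2|-1 .$$

*Proof*: Query all single exchanges, and build a directed graph on $E$ with two kinds of arcs.

- If $a\in B_1$, $b\notin B_1$ and $B_1-a+b$ is a base of $M_1$, add the arc $(a,b)$ with length $p_1(a)-p_1(b)$.
- If $a\in B_2$, $b\notin B_2$ and $B_2-a+b$ is a base of $M_2$, add the arc $(b,a)$ with length $p_2(a)-p_2(b)$.

All lengths are nonnegative. Let $R$ be the set of nodes reachable from $B_1\setminus B_2$. No arc leaves $R$, so $B_1\setminus R$ spans $E\setminus R$ in $M_1$, and $B_2\cap R$ spans $R$ in $M_2$. If $R$ misses $B_2\setminus B_1$, then $B_2\cap R$ is a proper subset of $B_1\cap R$. Every common independent set then has size at most $|B_1\setminus R|+|B_2\cap R|<|B_1|$, and there is no common base.

Otherwise take a shortest path from $B_1\setminus B_2$ to $B_2\setminus B_1$, with as few arcs as possible. Let $\pi(j)$ be the minimum of its length and the distance from $B_1\setminus B_2$ to $j$. Set $p'_1=p_1+\pi$ and $p'_2=p_2-\pi$. The length of each arc $(u,v)$ changes by $\pi(u)-\pi(v)$. It stays nonnegative, and it becomes zero on the path.

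By (F2), $B_i$ is $p'_i$-maximum, and the arcs of length zero are exactly the exchanges in the matroids $M_i^{p'_i}$. No such arc skips forward along the path, because the path has as few arcs as possible. So (F3) applies in $M_1^{p'_1}$ to the path arcs of the first kind, taken in order. It applies in $M_2^{p'_2}$ to those of the second kind, taken in reverse order.

Making these exchanges gives $p'_i$-maximum bases. Each arc moves one unit of $\mathbf 1_{B_1}-\mathbf 1_{B_2}$ from its tail to its head. The net effect is to cancel the entries at the two ends of the path. ∎

**Theorem 5.2** *Fix $\delta>0$. Let two matroids on $n$ elements have a largest common independent set of size $r\ge1$, and let the weights be integers in $[-W,W]$, where $W\ge1$. A common independent set of maximum weight can be found deterministically in*

1. *$O(n^\delta(nr)^{1/4}\log 2W)$ rounds of rank queries, or*
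2. *$O(n^{1/4+\delta}r^{1/2}\log 2W)$ rounds of independence queries.*

*The numbers of queries and processors are polynomial in $n+\log W$, with degree depending on $\delta$. The PRAM time per round is polylogarithmic in $n+\log W$.*

*Proof*: Take $k=\lceil2/\delta\rceil$, so that $q=O(n^{\delta/2})$. Instances with $n<k$ have constant size and are solved by enumeration.

Suppose first that both matroids have rank $r$, so that they have a common base. Run *Near-Bases* and then apply Lemma 5.1 at most $Kd$ times. The result is a common base $B$ that maximizes $w'=p_1+p_2$ among common bases. Every common base $B'$ satisfies
$$w(B')\le w'(B')+\tfrac14\le w'(B)+\tfrac14\le w(B)+\tfrac12 .$$
Since $w$ is integral, $B$ has maximum weight among common bases.

If a greedy step takes $\tau$ rounds, the total number of rounds is
$$O\bigl(\tau KT\log T+Kq\sqrt{nr}/T\bigr).\tag{4}$$
For rank queries, $\tau=1$ and we take $T=\lceil(nr)^{1/4}\rceil+1$. For independence queries, $\tau=O(\sqrt r\log n)$ and we take $T=\lceil n^{1/4}\rceil+1$. This gives the two bounds, with $n^{\delta/2}\log^3n$ in place of $n^\delta$.

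In general, apply this algorithm to the truncations of the two matroids to rank $t$, with $t$ in place of $r$. Declare failure if one of the following occurs:

- a truncation has rank below $t$;
- $|B_1\setminus B_2|>Kd$ after the first stage;
- Lemma 5.1 reports that there is no common base.

By Theorem 4.4, the run fails exactly when $t>r$. Otherwise it returns a common independent set of maximum weight among those of size $t$.

For $j=0,1,\dots$, try all $t$ with $2^j\le t<2^{j+1}$ in parallel, and stop after the first group that contains a failure. There are $O(\log n)$ groups, and every $t$ tried is $O(r)$. Return the best of the sets found and the empty set.

It remains to account for the computation. A call to *Average* computes $L^{k+1}=n^{O(k)}$ greedy bases. All arithmetic is exact and rational. The initial numbers have $O(\log nW)$ bits. Over a common denominator, each iteration of *Descend*, each change of scale and each augmentation adds $O(k\log n)$ bits. So all numbers have polynomial length. The work between rounds consists of arithmetic, sorting, shortest paths, rooting a forest, and the search of Lemma 4.1. Each of these takes polylogarithmic time with polynomially many processors. ∎

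Taking unit weights gives the bounds for the cardinality problem. Omitting the second stage gives an approximation algorithm.

**Theorem 5.3** *Fix $\delta>0$. For $1/n\le\epsilon\le1$, a common independent set of size at least $r-\epsilon\sqrt{nr}\ge r-\epsilon n$ can be found deterministically in $O(n^\delta/\epsilon)$ rounds of polynomially many rank queries.*

*Proof*: Take $k$ as above and $w=0$. Let $\bar K=O(\log^2n)$ be an upper bound on $K$; it does not depend on $T$. Put $T=\lceil48\bar Kkq/\epsilon\rceil$. Run *Near-Bases* in parallel on the truncations to every positive rank that both matroids reach, and return the largest set $B_1\cap B_2$. Theorem 4.4, applied to the truncation to rank $r$, gives the size bound. The number of rounds is $O(q\epsilon^{-1}\log^5n)$. ∎

*Remark*: With $k=\lceil\log_2n\rceil$ we have $q=2$. The factors $n^\delta$ in Theorems 5.2 and 5.3 then become polylogarithmic, at the cost of $n^{O(\log n)}$ queries per round.

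*Remark*: The first stage sees the matroids only through greedy bases. By (4), any faster deterministic algorithm for finding a base of a single matroid improves the second bound of Theorem 5.2. The breakthrough of [KPS25] for that problem uses randomization.
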